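\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,framed,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{scheme}{Scheme}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathbb F}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\bff}{\mathbf f}
\newcommand{\bg}{\mathbf g}
\newcommand{\bv}{\mathbf v}
\newcommand{\ba}{\mathbf a}
\newcommand{\bmm}{\mathbf m}
\newcommand{\bw}{\mathbf w}
\newcommand{\bV}{\mathbf V}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\bzeta}{\boldsymbol\zeta}
\newcommand{\btheta}{\boldsymbol\theta}

\begin{document}

\title{Deterministic Gradient Quantization at the Shannon Limit in Near-Linear Time}
\author{Claude}
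\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A normalized gradient in $\R^d$ cannot be described by $B$ bits with worst-case squared error below $2^{-2B/d}$. Unstructured codebooks approach this limit at exponential cost. The fast gradient quantizers in use lose a constant factor, and their guarantees typically rest on an isotropic input or a random rotation. We remove both the loss and these requirements. For every fixed $\epsilon>0$ and all $1\le B\le d\log_2 d$, we construct a deterministic $B$-bit quantizer whose squared error on every vector of the unit ball is at most $2^{-2(B-C_\epsilon d^\epsilon\sqrt B)/d}$. Encoding and decoding take $O_\epsilon(d\log^2d)$ operations in a unit-cost real-arithmetic model, with no stored codebook and no design phase. The quantizer is hierarchical. Its encoder builds a polarizing transform for the particular input and describes that transform inside the message. A variant with private randomness is exactly unbiased and has the optimal variance, with the same excess in expected message length. It yields a convergence guarantee for federated learning without an isotropy assumption. The method also gives a deterministic near-linear-time form of the type covering lemma for fixed finite alphabets.
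\end{abstract}

\section{Introduction}
In federated edge learning, every device repeatedly uploads a stochastic gradient with a very large number $d$ of coefficients. Joint quantization of all coefficients gives the best trade-off between bits and distortion, but a general codebook is too large to search. Du, Yang and Huang \cite{dyh} proposed to resolve this conflict by a hierarchy. They split the normalized gradient into short blocks, quantize each block with a small Grassmannian codebook, and collect the block norms in a hinge vector. For Gaussian gradients and at most one bit per coefficient, they bound the distortion by a multiple of the Shannon limit $2^{-2B/d}$. This leaves a basic question. \emph{Can a hierarchy of small components attain the limit itself, in near-linear time, for every gradient?} We show that it can. We measure the loss of a quantizer by its \emph{excess}, the number of bits it uses beyond what the limit requires for the same distortion.

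\subsection{Stochastic Gradient Quantization}
The standard way to dispense with isotropy is a shared random rotation followed by scalar quantization \cite{suresh,drive,eden,turbo}. Fast Hadamard versions are analyzed in \cite{dash,rht}. At a fixed rate $B/d$, their distortion exceeds the limit by a constant factor, so their excess is of order $d$. Block codebooks of fixed dimension \cite{block,fib} reduce the factor but do not remove it. Longer blocks help slowly, since exhaustive search in polynomial time permits only blocks of length $O(\log d)$. Greedy regression codes \cite{vst,nw} approach the limit in polynomial time, but their guaranteed excess is smaller than $d$ only by logarithmic factors. At the other extreme, coverings with excess $O(\log d)$ exist \cite{rogers}, and random search gives a nearly optimal gradient compressor \cite{alba}, in exponential time.

\subsection{Polarization in Source Coding}
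The closest earlier work concerns polar codes \cite{arikan}. For a memoryless source with a known law, they attain the rate-distortion function in near-linear time \cite{ku}. They do so with a polynomially small gap \cite{gb}, and they extend to Gaussian sources \cite{lsl}. Large kernels bring the excess at length $n$ down to $n^{1/2+\epsilon}$ for channels \cite{fhmv,gry,wd} and for discrete memoryless sources \cite{wang}. Polarization has also been used for non-stationary channels \cite{mahd} and for channel simulation \cite{sriramu}.

These guarantees are averages over a random source or over shared randomness. They do not bound the error of a deterministic encoder on a given input. A worst-case guarantee requires a covering code together with an algorithm that finds a nearby codeword. Even in the Hamming cube, the best deterministic construction of this kind known to us \cite{pz} needs length $\exp(O(\delta^{-1}\log\delta^{-1}))$ for a gap $\delta$.

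We take from this literature the use of successive conditioning and of large linear kernels. We also use the method of conditional expectations over pairwise independent spaces \cite{as,luby}. The new step is to choose the transform for the individual input and to transmit it. A contraction inequality, valid for every list of biased bits, shows that its description is short.

\subsection{Contributions and Organization}
Throughout, $\epsilon>0$ is fixed, $1\le B\le d\log_2d$, and time is counted in the real-arithmetic model of Section~\ref{sec:model}.
\begin{itemize}
\item \textbf{Worst-Case Quantization}: We give a deterministic $B$-bit quantizer that runs in time $O(d\log^2d)$ and has excess $O(d^\epsilon\sqrt B)$ on every vector of the unit ball (Theorem~\ref{thm:main}). At a fixed rate, a gap of $\delta$ bits per coefficient is thus reached in dimension $O(\delta^{-2-O(\epsilon)})$. The excess is $o(B)$ even when $B$ is as small as $d^{3\epsilon}$. To our knowledge, no deterministic polynomial-time quantizer with worst-case excess $O(d^{1-c})$ at a fixed rate was known for any $c>0$.
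\item \textbf{A General Coding Theorem}: The quantizer comes from a coding theorem for product laws known only to the encoder (Proposition~\ref{prop:labels}). For fixed finite alphabets, it gives deterministic type covering of every sequence of length $n$, and binary covering codes with fast encoders, with excess $O(n^{1/2+\epsilon})$ (Corollary~\ref{cor:types}).
\item \textbf{Unbiased Quantization and Learning}: With private randomness and $B+O(d^\epsilon\sqrt B)$ bits on average, the scheme is unbiased and has variance at most $(1+1/d)/(2^{2B/d}-1)$ (Theorem~\ref{thm:unbiased}). This is optimal up to the excess. It gives the multi-device gain sought in \cite{dyh}, for smooth losses and independent unbiased gradients of bounded variance (Theorem~\ref{thm:conv}).
\end{itemize}

\emph{Organization}: Section~\ref{sec:model} formulates the problem. Section~\ref{sec:hier} develops the hierarchical code. Section~\ref{sec:dist} derives the quantizers, and Section~\ref{sec:conv} applies them to learning. Section~\ref{sec:end} discusses limitations. The longer proofs are in the Appendix.

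\section{System Model and Problem Formulation}\label{sec:model}
A server and $K$ devices minimize a loss $F:\R^d\to\R$, where $d\ge2$. In iteration $t$, device $k$ computes a stochastic gradient $\bg_k[t]$ at $\btheta[t]$ and sends a binary message. The server decodes it to $\hat\bg_k[t]$ and sets
\begin{equation}\label{eq:update}
\btheta[t+1]=\btheta[t]-\frac{\eta}{K}\sum_{k=1}^K\hat\bg_k[t].
\end{equation}
The norm of a gradient is a single scalar, which we treat in Section~\ref{sec:conv}. The main problem is to quantize a vector $\bff$ with $\|\bff\|\le1$. We write $\log$ for the binary logarithm, and $d_c$ for the chordal distance, the sine of the angle between two lines. The following benchmarks are standard.

\begin{lemma}[Benchmarks]\label{lem:bench}
\emph{(a)} Every $B$-bit quantizer of the unit ball has worst-case squared error at least $2^{-2B/d}$.
\emph{(b)} Every codebook of $2^B$ lines has worst-case $d_c^2$ at least $2^{-2B/(d-1)}$.
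\emph{(c)} Suppose that a prefix-free quantizer is unbiased, has variance at most $\nu$, and has expected length at most $B$ at every point of the unit ball. Then $B\ge\frac d2\log(1+1/\nu)-O(\log d)$.
\end{lemma}
\begin{proof}
Part (a) follows by comparing volumes. For (b), the unit vectors within chordal distance $r$ of a line have normalized measure at most $r^{d-1}$. For (c), let $\bff$ be uniform on the ball. Its differential entropy is $\frac d2\log(2\pi e/d)-O(\log d)$. The estimate $\hat\bff/(1+\nu)$ has mean squared error at most $\nu/(1+\nu)$. Shannon's lower bound now gives the claim.
\end{proof}

\emph{Computational model}: We charge unit cost for arithmetic and comparisons on real numbers, for operations on $O(\log d)$-bit words, and for evaluating $\exp$, $\log$, $\Phi$ and $\Phi^{-1}$. Here $\Phi$ is the standard normal distribution function, with density $\phi$. Unless called absolute, constants may depend on $\epsilon$ and on the fixed number $k$ of test coordinates introduced below.

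\section{Hierarchical Coding Scheme}\label{sec:hier}
\subsection{Binary Tasks}
For a law $p$ on $\{0,1\}$ with entropy $H(p)$, put
\[
I(p)=1-H(p),\qquad Z(p)=2\sqrt{p(0)p(1)},\qquad T(p)=|p(0)-p(1)|.
\]
We use the standard inequalities $H\le Z$ and $T^2/2\le I\le T$.

A \emph{task} of size $N=2^n$ is a list $p=(p_1,\dots,p_N)$ of such laws. Only the encoder knows the list. In a \emph{routine}, the encoder sends a prefix-free message, from which the decoder computes a string $y\in\{0,1\}^N$. The ideal length of this message is $N+\sum_i\log p_i(y_i)$, whose mean is $\sum_iI(p_i)$ when $y_i\sim p_i$. The \emph{overhead} is
\[
\omega=\Big(\text{message length}-N-\sum_i\log p_i(y_i)\Big)_+ .
\]
A deterministic encoder cannot sample from $p$. We ask instead that $y$ look like a sample to a few additive tests.

\begin{definition}\label{def:price}
A routine \emph{serves $p$ at price $\Delta$} if its decoder admits the following two encoders.

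(D) The deterministic encoder receives any $\bv\in\R^k$ and any functions $\bpsi_i:\{0,1\}\to\R^k$ and $\chi_i:\{0,1\}\to\R$ with mean zero under $p_i$. It achieves $\prod_ip_i(y_i)>0$ and
\begin{equation}\label{eq:price}
\omega+\Big\|\bv+\sum_i\bpsi_i(y_i)\Big\|^2+\sum_i\chi_i(y_i)\le\Delta+\|\bv\|^2+\sum_i\E_{p_i}\|\bpsi_i\|^2 .
\end{equation}

(R) The randomized encoder uses private randomness only. It achieves $y_i\sim p_i$ for each $i$, and $\E\omega\le\Delta$.
\end{definition}

The price does not depend on the tests. This allows one stage of a hierarchy to use $\chi_i$ to control the cost of all later stages.

\begin{lemma}[Elementary routines]\label{lem:elem}
There are a \emph{direct} routine with price $\sum_iH(p_i)$ and a \emph{sparse} routine with price $(n+2)(1+\sum_iT(p_i))$. Both run in time $O(N(n+1))$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:elem}.\end{proof}

\subsection{Composition and Grouping}
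Let $M$ be a power of two. For each $m\le M$, let $(U_m,\bV_m,S_m)$ be a bounded random element of $\{0,1\}^J\times\R^k\times\R$, and let $P_m$ be the law of $U_m$. We choose strings $u_1,\dots,u_M$ in $J$ rounds. Round $j$ serves the task $p^{(j)}$, whose $m$-th entry is the law of $U_{m,j}$ given $U_{m,<j}=u_{m,<j}$. For a random vector, $\Var$ denotes the trace of the covariance matrix.

\begin{lemma}[Composition]\label{lem:comp}
Suppose that, for all prefixes of positive probability, round $j$ is served at price $c_j+\sum_mL_{m,j}(u_{m,<j})$. Put
\[
\Delta=\sum_j\Big(c_j+\sum_m\E L_{m,j}\Big),\qquad
\Omega=\Big(\text{\emph{total length}}-MJ-\sum_m\log P_m(u_m)\Big)_+ .
\]
Then, for any $\bv$, the deterministic encoders can achieve $\prod_mP_m(u_m)>0$ and
\begin{multline}\label{eq:comp}
\Omega+\Big\|\bv+\sum_m\big(\E[\bV_m|u_m]-\E\bV_m\big)\Big\|^2+\sum_m\E[S_m|u_m]\\
\le\Delta+\|\bv\|^2+\sum_m(\Var\bV_m+\E S_m).
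\end{multline}
The randomized encoders achieve $u_m\sim P_m$ for each $m$, and $\E\Omega\le\Delta$.
\end{lemma}
\begin{proof}
By the chain rule, $\Omega\le\sum_j\omega_j$, where $\omega_j$ is the overhead of round $j$. Define $\bv_j=\bv+\sum_m(\E[\bV_m|u_{m,\le j}]-\E\bV_m)$ and
\begin{equation}\label{eq:W}
W_{m,j}=\Var(\bV_m|u_{m,\le j})+\E\Big[S_m+\sum_{j'>j}L_{m,j'}\,\Big|\,u_{m,\le j}\Big].
\end{equation}
In round $j$, use the vector $\bv_{j-1}$ and the following functions of the new bit $u_{m,j}$:
\[
\bpsi_m=\E[\bV_m|u_{m,\le j}]-\E[\bV_m|u_{m,<j}],\qquad \chi_m=W_{m,j}-\E[W_{m,j}|u_{m,<j}].
\]
The law of total variance gives $W_{m,j-1}=L_{m,j}+\E[\|\bpsi_m\|^2+W_{m,j}\,|\,u_{m,<j}]$. Hence \eqref{eq:price} reads
\[
\omega_j+\|\bv_j\|^2+\sum_mW_{m,j}\le c_j+\|\bv_{j-1}\|^2+\sum_mW_{m,j-1}.
\]
Summing over $j$ proves \eqref{eq:comp}. With the randomized encoders, $u_{m,j}$ has law $p^{(j)}_m$ given all earlier rounds. Thus $u_m\sim P_m$ and $\sum_j\E\omega_j\le\Delta$.
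\end{proof}

We often apply the lemma as follows. Let $Y_i\sim p_i$ be independent, divide these bits into $M$ equal blocks, and let $U_m$ be an invertible function of block $m$. Take $\bV_m$ and $S_m$ to be the sums of $\bpsi_i(Y_i)$ and $\chi_i(Y_i)$ over that block. Then \eqref{eq:comp} becomes \eqref{eq:price}. So $p$ is served at price $\Delta$ plus the number of bits that describe the blocks and the function.

An arbitrary task may be badly aligned with a fixed division into blocks. We therefore let the encoder choose the division. Arrange $\ell M$ entries in $\ell$ rows, with columns indexed by $\F_2^{\log M}$. Given \emph{shifts} $s_1,\dots,s_\ell\in\F_2^{\log M}$, block $m$ consists of the entries $(r,m\oplus s_r)$ for $r\le\ell$.

\begin{lemma}[Grouping]\label{lem:shift}
Given two real $\ell\times M$ arrays $x^{(1)},x^{(2)}$, one can find in time $2^{O(\ell)}M$ shifts such that
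\[
\sum_{h=1}^2\frac1M\sum_m\prod_rx^{(h)}_{r,m\oplus s_r}\le\sum_{h=1}^2\prod_r\Big(\frac1M\sum_mx^{(h)}_{r,m}\Big).
\]
\end{lemma}
\begin{proof}
The right side is the mean of the left side over independent uniform shifts. Fix the first $j$ bits of every shift. The conditional mean is then the same expression for arrays with $2^j$ columns, obtained by averaging columns with a common $j$-bit prefix. Try the $2^\ell$ choices for the next bits and keep a best one. All averages and all steps together cost $2^{O(\ell)}\sum_{j\le\log M}2^j$.
\end{proof}

The next routine replaces $T$ by $T^2$ in the price of the sparse routine. It is needed to obtain an excess that scales with $\sqrt B$ when $B\ll d$.

\begin{lemma}[Folding]\label{lem:fold}
There is a \emph{folding} routine with price $2(n+1)^2(1+\sum_iT(p_i)^2)$ and time $O(N(n+1))$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:fold}.\end{proof}

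\subsection{The Recursive Routine}
Define the \emph{difficulty} of a task by
\[
A(p)=\min\Big\{\sum_iZ(p_i),\ \sum_iI(p_i)\Big\}.
\]
If $A(p)\le1$, then either the direct or the folding routine is cheap. Otherwise we split the task. Fix a power of two $\ell\ge2$. Let $\mathcal G$ consist of the $2^\ell-1$ binary matrices that represent multiplication by a nonzero element of $\F_{2^\ell}$. Given shifts and $G\in\mathcal G$, let $U_m$ be $G$ times the $m$-th block of independent bits $Y_i\sim p_i$. This defines $\ell$ rounds of size $M=N/\ell$. With expectations taken over the prefixes, put
\begin{equation}\label{eq:Aj}
A_j=\min\Big\{\sum_m\E Z(p^{(j)}_m),\ \sum_m\E I(p^{(j)}_m)\Big\}.
\end{equation}

\begin{lemma}[Contraction]\label{lem:contr}
There is an absolute constant $C_0\ge2$ with the following property. For every $\ell$ and every task of size $N\ge\ell$, one can find in time $2^{O(\ell)}N$ shifts and a matrix $G\in\mathcal G$ such that
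\[
\sum_{j=1}^\ell\sqrt{A_j}\le C_0\sqrt{A(p)} .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:contr}.\end{proof}

Each split divides the size by $\ell$ and loses only the factor $C_0$, which does not depend on $\ell$.

\begin{framed}
\begin{scheme}[Recursive routine]\label{sch:rec}
Send two bits naming the first case that applies.
\begin{enumerate}
\item If $N<\ell$ or $\sum_iZ(p_i)\le1$, use the direct routine.
\item If $\sum_iI(p_i)\le1$, use the folding routine.
\item Otherwise, send the shifts and the matrix of Lemma~\ref{lem:contr}. Serve the $\ell$ rounds recursively, composing them by Lemma~\ref{lem:comp}.
\end{enumerate}
\end{scheme}
\end{framed}

\begin{proposition}\label{prop:bits}
For a suitable $\ell=\ell(\epsilon)$, Scheme~\ref{sch:rec} serves every task at price $CN^\epsilon(1+\sqrt{A(p)})$ in time $O(N(n+1))$.
\end{proposition}
\begin{proof}
Let $\gamma=6(n+1)^2+\ell+2$, where $n$ refers to the original task. Cases 1 and 2 have price at most $\gamma$. In case 3, the header has at most $2+\ell n+\ell\le\ell\gamma$ bits. Set $a_0=0$ and $a_t=C_0a_{t-1}+2\ell\gamma$. We claim that a task of size at most $2^n$ and less than $\ell^{t+1}$ is served at price $\gamma+a_t\sqrt A$.

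Only case 3 with $t\ge1$ needs proof. Let $X_j\in\{Z,I\}$ attain the minimum in \eqref{eq:Aj}. By induction and the concavity of the square root, round $j$ is served at price
\[
\gamma+\frac{a_{t-1}}2\Big(\sqrt{A_j}+\frac1{\sqrt{A_j}}\sum_mX_j(p^{(j)}_m)\Big).
\]
If $A_j=0$, then $A(p^{(j)})=0$ for all prefixes of positive probability, and we use the price $\gamma$ instead. These prices have the form required in Lemma~\ref{lem:comp}, with means $\gamma+a_{t-1}\sqrt{A_j}$. By Lemma~\ref{lem:contr} and $A>1$, the total price is at most $2\ell\gamma+a_{t-1}C_0\sqrt A\le a_t\sqrt A$. This proves the claim.

We need $t\le n/\log\ell$, and $a_t\le2\ell\gamma C_0^t$. It therefore suffices to take $\log\ell\ge(2/\epsilon)\log C_0$. The tasks at each depth have total size at most $N$, and so do all terminal tasks together. Hence the time is $2^{O(\ell)}N(n+1)$.
\end{proof}

\subsection{From Bits to Labels}
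\begin{proposition}[Coding theorem]\label{prop:labels}
For $i\le N$, let $(U_i,\bV_i,\Lambda_i)$ be a bounded random element of $\{0,1\}^b\times\R^k\times\R$, where $U_i$ has law $P_i$ and $\Lambda_i\ge b+\log P_i(U_i)$ almost surely. Assume that the encoder can compute in constant time the probability of any prefix of $U_i$, and the first two conditional moments of $(\bV_i,\Lambda_i)$ given that prefix. The decoder knows only $N$, $b$ and $\epsilon$. Put $\mathcal I=1+\sum_i\E\Lambda_i$. Then the following can be done in time $O(bN\log 2N)$.

\emph{(a)} A deterministic encoder conveys labels $u_i$ with $P_i(u_i)>0$ and
\[
\Big\|\sum_i\big(\E[\bV_i|u_i]-\E\bV_i\big)\Big\|^2\le3\sum_i\Var\bV_i,
\]
using at most $\mathcal I+2(\sum_i\Var\Lambda_i)^{1/2}+CbN^\epsilon\sqrt{\mathcal I}$ bits.

\emph{(b)} A randomized encoder conveys labels with $u_i\sim P_i$ for each $i$, using at most $\mathcal I+CbN^\epsilon\sqrt{\mathcal I}$ bits on average.
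\end{proposition}
\begin{proof}See Appendix~\ref{app:labels}.\end{proof}

\section{Distortion Analysis}\label{sec:dist}
We apply Proposition~\ref{prop:labels} to a discretized Gaussian test channel. The information cost of coefficient $i$ is then an affine function of $f_i^2$. The total cost depends only on $\|\bff\|$, so no rotation, hinge vector or bit allocation is needed.

Given a nominal budget $1\le B'\le d\log d$, set
\[
D=2^{-2B'/d},\qquad\alpha=1-D,\qquad\tau=4\sqrt{\ln d},\qquad\delta=d^{-5}.
\]
Note that $D\ge d^{-2}$ and $\alpha d\le2B'$. Define
\[
b=\Big\lceil\log\frac{2}{\delta\,\phi(2\tau+1)}\Big\rceil=O(\log d),\qquad
q_u=\Phi^{-1}\big((u+\tfrac12)2^{-b}\big),\quad0\le u<2^b .
\]
Every subinterval of $[-2\tau-1,2\tau+1]$ of length $\delta$ has Gaussian measure at least $2^{1-b}$, and so contains a grid point $q_u$. Labels $u$ are written with the most significant bit first.

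\begin{framed}
\begin{scheme}[Gradient quantizer]\label{sch:q}
Given $\|\bff\|\le1$, let $\ba=\sqrt{\alpha d}\,\bff$ and $m_i=a_i\mathbf 1\{|a_i|\le\tau\}$.
\begin{enumerate}
\item Round each entry of $\ba-\bmm$ to an adjacent multiple of $\delta$, leaving zeros unchanged. Send the result $\tilde\ba$ as a list of positions and values.
\item Let $\xi_i$ be standard normal conditioned on $|\xi_i|\le\tau$, and let $X_i=m_i+\sqrt D\,\xi_i$. Define $U_i$ by rounding $X_i$ to one of its two neighboring grid points, so that $\E[q_{U_i}|X_i]=X_i$. Convey labels $u_i$ for these laws by Proposition~\ref{prop:labels}.
\item The decoder forms $\bw=\tilde\ba+(q_{u_1},\dots,q_{u_d})$.
\end{enumerate}
\end{scheme}
\end{framed}

The random variables in step 2 only specify laws. The deterministic encoder does not sample them.

\begin{lemma}\label{lem:gauss}
Scheme~\ref{sch:q} runs in time $O(d\log^2d)$. With the deterministic encoder, it uses at most $B'+O(d^\epsilon\sqrt{B'})$ bits, and $\bzeta=(\bw-\ba)/\sqrt D$ satisfies
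\begin{equation}\label{eq:zeta}
|\langle\bff,\bzeta\rangle|=O(1),\qquad\|\bzeta\|^2\le d+O(\sqrt d).
\end{equation}
With the randomized encoder, the same bound on the length holds in expectation.
\end{lemma}
\begin{proof}See Appendix~\ref{app:gauss}.\end{proof}

\begin{theorem}[Worst-case quantization]\label{thm:main}
For every $\epsilon>0$ there is a constant $C_\epsilon$ with the following property. For all $d\ge2$ and all integers $1\le B\le d\log d$, there is a deterministic $B$-bit quantizer such that
\[
\|\bff-\hat\bff\|^2\le2^{-2(B-C_\epsilon d^\epsilon\sqrt B)/d}\qquad\text{whenever }\|\bff\|\le1 .
\]
Given only $d$, $B$ and their input, the encoder and decoder run in time $O_\epsilon(d\log^2d)$ in the model of Section~\ref{sec:model}.
\end{theorem}
\begin{proof}
Let $B'=B-C_1d^\epsilon\sqrt B$, where $C_1$ is the constant in the length bound of Lemma~\ref{lem:gauss}. If $B'<1$, output $\hat\bff=0$, which meets the bound when $C_\epsilon\ge C_1+1$. Otherwise run Scheme~\ref{sch:q}, pad the message to $B$ bits, and output $\hat\bff=\sqrt{\alpha/d}\,\bw$. Then $\bff-\hat\bff=D\bff-\sqrt{\alpha D/d}\,\bzeta$. By \eqref{eq:zeta},
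\[
\|\bff-\hat\bff\|^2=D\Big(D\|\bff\|^2+\frac\alpha d\|\bzeta\|^2-2\sqrt{\frac{\alpha D}d}\langle\bff,\bzeta\rangle\Big)\le D\Big(1+O\big(\sqrt{\alpha/d}\big)\Big).
\]
Since $\sqrt{\alpha/d}\le\sqrt{2B}/d$, the last factor is absorbed by increasing $C_\epsilon$.
\end{proof}

\begin{remark}[Grassmannian interpretation]
If $\|\bff\|=1$ and $\hat\bff\ne0$, then $d_c(\bff,\hat\bff)\le\|\bff-\hat\bff\|$. The outputs therefore define a Grassmannian codebook in the full dimension $d$ with the same guarantee. Since $B/(d-1)=(B+O(\log d))/d$, Lemma~\ref{lem:bench}(b) shows that this codebook is also optimal up to $O(d^\epsilon\sqrt B)$ bits.
\end{remark}

\begin{theorem}[Unbiased quantization]\label{thm:unbiased}
For $1\le B\le d\log d$, there is a prefix-free quantizer with private randomness and time $O(d\log^2d)$ such that, whenever $\|\bff\|\le1$, the expected length is at most $B+O(d^\epsilon\sqrt B)$ and
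\[
\E\hat\bff=\bff,\qquad\E\|\hat\bff-\bff\|^2\le\frac{1+1/d}{2^{2B/d}-1}.
\]
\end{theorem}
\begin{proof}
Run Scheme~\ref{sch:q} with $B'=B$, with independent unbiased rounding in step 1, and with the randomized encoder in step 2. Output $\hat\bff=\bw/\sqrt{\alpha d}$. Each $u_i$ has the law of $U_i$, and $\xi_i$ is symmetric with variance at most one. Hence $\E w_i=a_i$ and $\Var w_i\le D+2\delta^2\le(1+1/d)D$. Finally, $D/\alpha=1/(2^{2B/d}-1)$.
\end{proof}

By Lemma~\ref{lem:bench}(c), no unbiased quantizer with this variance saves more than $O(d^\epsilon\sqrt B)$ bits. The coding theorem also makes the type covering lemma \cite{ck} algorithmic.

\begin{corollary}[Type covering]\label{cor:types}
Fix finite alphabets $\mathcal X$ and $\mathcal Y$. Given $x\in\mathcal X^n$ of type $P$, where $n\ge2$, and a channel $W$ from $\mathcal X$ to $\mathcal Y$, a deterministic encoder conveys a sequence $y\in\mathcal Y^n$ whose joint type with $x$ is within $O(n^{-1/2})$ of $P\times W$. It uses at most $nI(P;W)+O(n^{1/2+\epsilon})$ bits and time $O(n\log^2n)$, where $I(P;W)$ is the mutual information.

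In particular, let $0<\beta<1/2$ and let $h_2$ be the binary entropy function. There are binary codes of covering radius at most $\beta n$ and size at most $2^{n(1-h_2(\beta))+O(n^{1/2+\epsilon})}$ in which a covering codeword is found deterministically in that time.
\end{corollary}
\begin{proof}
Let $Q$ be the output law of $P\times W$, and let $b=\lceil\log(n|\mathcal Y|)\rceil$. Divide the $2^b$ labels into intervals of integer lengths $k_y>(1-1/n)2^bQ(y)$, one for each $y\in\mathcal Y$. Send these lengths using $O(\log n)$ bits. Let $Y_i\sim W(\cdot|x_i)$, and let $U_i$ be uniform on the interval of $Y_i$. Take $\Lambda_i=\log(2^bW(Y_i|x_i)/k_{Y_i})$, and let $\bV_i$ be the indicator vector of $(x_i,Y_i)$. Then $\sum_i\E\Lambda_i\le nI(P;W)+2$ and $\Var\Lambda_i=O(b^2)$, so Proposition~\ref{prop:labels}(a) applies.

For the second claim, use the binary symmetric channel with parameter $\beta$. The distance from $x$ to $y$ is at most $\beta n+O(\sqrt n)$. Append a list of $O(\sqrt n)$ positions to be corrected.
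\end{proof}

\section{Learning Convergence Rate Analysis}\label{sec:conv}
Fix $\rho_0>0$. Given a gradient $\bg$, a device finds the least integer $j\ge0$ for which $\hat\rho=\rho_0(1+1/d)^j$ is at least $\|\bg\|$. It sends $j$ using $O(\log d+\log\log(4+\|\bg\|/\rho_0))$ bits, and it quantizes $\bff=\bg/\hat\rho$ by Theorem~\ref{thm:unbiased}. Then $\hat\bg=\hat\rho\hat\bff$ is unbiased, and
\begin{equation}\label{eq:nu}
\E\|\hat\bg-\bg\|^2\le\nu(\|\bg\|^2+\rho_0^2),\qquad\nu=\frac{(1+1/d)^3}{2^{2B/d}-1}.
\end{equation}
The convergence analysis of \cite{dyh} takes the quantization error to have mean zero. Here this holds for every gradient, so the standard descent argument applies.

\begin{theorem}[Learning convergence rate]\label{thm:conv}
Let $F\ge F^*$ have an $l_0$-Lipschitz gradient. Suppose that, given the past, the $K$ stochastic gradients are independent, with mean $\nabla F(\btheta[t])$ and variance at most $\sigma^2$. Let the devices quantize independently as above. If $0<\eta\le1/(l_0(1+\nu/K))$, then $N_{\rm it}$ iterations of \eqref{eq:update} give
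\[
\frac1{N_{\rm it}}\sum_{t=0}^{N_{\rm it}-1}\E\|\nabla F(\btheta[t])\|^2\le\frac{2(F(\btheta[0])-F^*)}{\eta N_{\rm it}}+\eta l_0\frac{(1+\nu)\sigma^2+\nu\rho_0^2}{K}.
\]
\end{theorem}
\begin{proof}
Put $s^2=(1+\nu)\sigma^2+\nu\rho_0^2$. By independence and \eqref{eq:nu}, the average in \eqref{eq:update} has conditional mean $\nabla F$ and conditional second moment at most $(1+\nu/K)\|\nabla F\|^2+s^2/K$. By smoothness, the conditional expected change of $F$ is at most $-\frac\eta2\|\nabla F\|^2+l_0\eta^2s^2/(2K)$. Sum over $t$.
\end{proof}

At $R$ bits per coefficient and for large $d$, quantization thus multiplies the noise variance by $1/(1-2^{-2R})$. The factor is $2$ at the half-bit rate studied in \cite{dyh}. At one bit it is $4/3$, against $\pi/2$ for rotated sign quantization \cite{drive}.

\section{Concluding Remarks}\label{sec:end}
A hierarchy of constant-size transforms attains the Shannon limit for every gradient in near-linear time, once the encoder may adapt the hierarchy to its input. Three limitations remain. The constants are large, since the time grows exponentially in $\ell$ and $\ell$ grows exponentially in $1/\epsilon$; we make no claim about practical performance. We have counted real operations and have not analyzed finite precision. Finally, the excess $O(d^\epsilon\sqrt B)$ is larger than the $O(\log d)$ available with unlimited computation, and we do not claim that it is the best possible for efficient encoders.

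\appendix
\subsection{Proof of Lemma~\ref{lem:elem}}\label{app:elem}
Let $y_1,\dots,y_N$ be independent bits, and let
\[
\Theta(y)=\Big\|\bv+\sum_i\bpsi_i(y_i)\Big\|^2+\sum_i\kappa_i(y_i)
\]
for real functions $\kappa_i$. Fix the bits in turn, each to a value of positive probability that does not increase the conditional mean of $\Theta$. With running sums, this \emph{greedy pass} takes time $O(N)$ and ends with $\Theta\le\E\Theta$.

The direct routine sends $y$ itself, so $\omega=\sum_i\log(1/p_i(y_i))$. Independent sampling gives (R). The greedy pass with $\kappa_i=\chi_i+\log(1/p_i)$ gives (D).

For the sparse routine, index the entries by $i\in\F_2^n$. Put $w_i=\langle a,i\rangle\oplus a_0$, where $(a,a_0)$ is uniform on $\F_2^{n+1}$. Given $w$, obtain $y$ by flipping each $w_i$ independently with probability $(1-2p_i(w_i))_+$. The $y_i$ are pairwise independent, $y_i\sim p_i$, and $\Pr(y_i\ne w_i)=T(p_i)/2$. The message consists of $(a,a_0)$, then a one and an $n$-bit position for each flip, then a zero. Hence $\omega\le n+2+\sum_i\omega_i$, where
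\[
\omega_i=(n+1)\mathbf 1\{y_i\ne w_i\}+\Big(\log\frac1{2p_i(y_i)}\Big)_+ .
\]
With $T=T(p_i)$, the last term has mean $\frac{1-T}2\log\frac1{1-T}\le T$. So $\E\omega_i\le(n+2)T$, which proves (R).

For (D), take $\kappa_i=\chi_i+\omega_i$. Pairwise independence gives $\E\Theta=\|\bv\|^2+\sum_i(\E\|\bpsi_i\|^2+\E\omega_i)$. Every function of $w_i$ is affine in $(-1)^{w_i}$, and $\E[\bpsi_i|w_i]$ has mean zero. Therefore
\[
\E[\Theta|w]=\Big\|\bv+\sum_i(-1)^{w_i}\mathbf c_i\Big\|^2+\sum_i(-1)^{w_i}c_i'+c'',
\]
with coefficients computable in time $O(N)$. Fast Walsh--Hadamard transforms evaluate this for all $(a,a_0)$ in time $O(N(n+1))$. Choose a minimizer, and then run the greedy pass conditionally on $w$.

\subsection{Proof of Lemma~\ref{lem:fold}}\label{app:fold}
We use induction on $n$. For $n=0$ the direct routine suffices. Let $n\ge1$ and $t=\sum_iT(p_i)^2$. Arrange the task in two rows, and let $\bar T_1,\bar T_2$ be the row averages of $T$. Lemma~\ref{lem:shift} gives a pairing, described by $2(n-1)$ bits, such that
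\[
\sum_{\text{pairs }(i,i')}T(p_i)T(p_{i'})\le\frac N2\bar T_1\bar T_2\le\frac t2 .
\]
For each pair, put $U=(Y_i\oplus Y_{i'},Y_{i'})$. The first bit has $T=T(p_i)T(p_{i'})$. Thus the sparse routine serves round one at price $(n+1)(1+t)$.

Let $x=\E(-1)^{Y_i}$ and $x'=\E(-1)^{Y_{i'}}$. Given the first bit, the second has signed bias $(x'\pm x)/(1\pm xx')$, and the two signs have probabilities $(1\pm xx')/2$. The mean of its $T^2$ is
\[
\frac{x^2+x'^2-2x^2x'^2}{1-x^2x'^2}\le x^2+x'^2 .
\]
If $|xx'|=1$, the mean is $1$ and the same bound holds. By induction, round two is served at price $2n^2(1+\sum_mT(p^{(2)}_m)^2)$, whose mean is at most $2n^2(1+t)$. By Lemma~\ref{lem:comp}, the total price is at most
\[
\big(2(n-1)+(n+1)+2n^2\big)(1+t)\le2(n+1)^2(1+t).
\]
The size halves at each step, so the time is $O(N(n+1))$.

\subsection{Proof of Lemma~\ref{lem:contr}}\label{app:contr}
All constants in this proof are absolute. Let $X\in\{Z,I\}$ attain the minimum in $A(p)$. Let $\mu_r$ be the average of $X$ over row $r$, and put $s=\sum_r\mu_r=A(p)/M$. Let $z_j$ and $i_j$ be the averages over $m$ of $\E Z(p^{(j)}_m)$ and $\E I(p^{(j)}_m)$. We will choose shifts by Lemma~\ref{lem:shift} such that, for $G$ uniform on $\mathcal G$,
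\begin{equation}\label{eq:goal}
\sum_j\sqrt{\E_G\min(z_j,i_j)}\le C_0\sqrt s .
\end{equation}
By Jensen's inequality some $G$ then satisfies the lemma. We find it by trying all of $\mathcal G$.

For each $e\ne0$, both $Ge$ and $G^{\mathsf T}e$ are uniform on the nonzero vectors. Indeed, each is an injective linear function of the field element that defines $G$. Below, $Y=(Y_1,\dots,Y_\ell)$ denotes one block, with law $P=\prod_rp_r$, and $U=GY$.

\emph{Case 1: $s\le1$ and $X=Z$.} By subadditivity of the square root,
\begin{align*}
\E Z(p^{(j)})&=2\sum_{u}\sqrt{\Pr(U_{\le j}=u0)\Pr(U_{\le j}=u1)}\\
&\le\sum_{e\ne0}\mathbf 1\{Ge\text{ has its first one at }j\}\sum_y\sqrt{P(y)P(y\oplus e)} .
\end{align*}
The inner sum equals $\prod_{r:e_r=1}Z(p_r)$. The indicator has mean $2^{\ell-j}/(2^\ell-1)\le2^{1-j}$. So the mean over $G$ is at most $2^{1-j}(\prod_r(1+Z(p_r))-1)$. Apply Lemma~\ref{lem:shift} to the array $1+Z$. This gives $\E_Gz_j\le2^{1-j}(e^s-1)\le2^{2-j}s$, and \eqref{eq:goal} follows.

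\emph{Case 2: $s\le1$ and $X=I$.} Shannon entropy is at least collision entropy. By Parseval's identity,
\[
\E I(p^{(j)})\le j-H(U_{\le j})\le\log\Big(1+\sum_a\big(\E(-1)^{\langle a,U\rangle}\big)^2\Big)\le2\sum_a\ \prod_{r:(G^{\mathsf T}a)_r=1}T(p_r)^2 ,
\]
where $a$ ranges over the $2^j-1$ nonzero vectors supported on the first $j$ coordinates. Since $T^2\le2I$, the mean over $G$ is at most $2^{1+j-\ell}(\prod_r(1+2I(p_r))-1)$. Apply Lemma~\ref{lem:shift} to the array $1+2I$. This gives $\E_Gi_j\le2^{1+j-\ell}(e^{2s}-1)\le14\cdot2^{j-\ell}s$, and \eqref{eq:goal} follows.

\emph{Case 3: $s>1$.} For a single bit $Y\sim p$, put $\iota=\log(1/p(Y))$. Let $c=0$ if $X=Z$, and $c=1$ if $X=I$. Then
\begin{equation}\label{eq:mom}
\E\big[(\iota-c)^2e^{|\iota-c|/4}\big]\le C\,X(p).
\end{equation}
To see this, let $q=\min(p(0),p(1))$. If $X=Z$, the likely value contributes $O(q^2)$. The other contributes $q^{1-1/(4\ln2)}\log^2(1/q)=O(\sqrt q)$, because $1/(4\ln2)<1/2$. If $X=I$ and $T\le1/2$, then $|\iota-1|=O(T)$ and $T^2\le2I$. If $X=I$ and $T>1/2$, the left side of \eqref{eq:mom} is bounded and $I\ge1/8$.

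Let $h_r$ be the average entropy in row $r$, and put $h=\sum_rh_r$ and $\vartheta=1/(4\sqrt s)$. By \eqref{eq:mom} and $e^x\le1+x+x^2e^{|x|}$, the average of $\E e^{\pm\vartheta(\iota-c)}$ over row $r$ is at most $\exp(\pm\vartheta(h_r-c)+C\vartheta^2\mu_r)$. Apply Lemma~\ref{lem:shift} to the two arrays $\E e^{\pm\vartheta(\iota-h_r)}$. Since $\vartheta^2s=1/16$, Markov's inequality gives
\begin{equation}\label{eq:tail}
\pi(w):=\frac1M\sum_{\text{blocks}}\Pr\Big(\Big|\log\frac1{P(Y)}-h\Big|>w\Big)\le Ce^{-\vartheta w}\qquad(w\ge0).
\end{equation}
For $|j-h|\ge1$, set $w=(|j-h|-1)/2$.

Suppose first that $j>h$. The set $\mathcal A=\{y:P(y)\ge2^{-h-w}\}$ has at most $2^{h+w}$ elements. Guess $U_j$ from any element of $\mathcal A$ consistent with $U_{<j}$. The guess can fail only if $Y\notin\mathcal A$, or if another element of $\mathcal A$ has the same prefix. Over $G$, the latter has probability at most $2^{h+w}2^{1-j}=2^{-w}$. The best guess has error probability $\E\min_yp^{(j)}(y)$, and $Z(p)\le2\sqrt{\min_yp(y)}$. By Jensen's inequality,
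\begin{equation}\label{eq:high}
\E_Gz_j\le2\sqrt{\pi(w)+2^{-w}} .
\end{equation}

Suppose next that $j<h$. Let $P'(y)=P(y)\mathbf 1\{P(y)\le2^{-h+w}\}$. For $u\in\{0,1\}^{j-1}$, put
\[
\beta(u)=\sum_{y:(Gy)_{<j}=u}(-1)^{(Gy)_j}P'(y).
\]
Then $\E T(p^{(j)})\le\sum_u|\beta(u)|+\Pr(P(Y)>2^{-h+w})$. In the expansion of $\sum_u\beta(u)^2$, the product $P'(y)P'(y')$ has coefficient $1$ if the first $j$ bits of $G(y\oplus y')$ vanish, $-1$ if its first one is at $j$, and $0$ otherwise. For $y\ne y'$, this coefficient has mean $-1/(2^\ell-1)<0$. By the Cauchy--Schwarz inequality,
\[
\E_G\Big(\sum_u|\beta(u)|\Big)^2\le2^{j-1}\sum_yP'(y)^2\le2^{j-1-h+w}\le2^{-w}.
\]
Since $I\le T$, we obtain
\begin{equation}\label{eq:low}
\E_Gi_j\le\pi(w)+2^{-w/2}.
\end{equation}

We have $2^{-w/2}\le e^{-\vartheta w}$, because $\vartheta\le1/4$. Thus \eqref{eq:tail}--\eqref{eq:low} give $\E_G\min(z_j,i_j)\le Ce^{-\vartheta|j-h|/4}$. This bound is trivial when $|j-h|<1$. The sum of the square roots is $O(1/\vartheta)=O(\sqrt s)$, which proves \eqref{eq:goal}.

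\subsection{Proof of Proposition~\ref{prop:labels}}\label{app:labels}
Pad $N$ to a power of two by adding uniform labels with $\bV_i=0$ and $\Lambda_i=0$. Apply Lemma~\ref{lem:comp} with $M=N$ and $J=b$. By Proposition~\ref{prop:bits}, each round is served at price $a(1+\sqrt A)$, where $a=O(N^\epsilon)$. Since $\sqrt A\le\sqrt{\mathcal I}+A/\sqrt{\mathcal I}$ and $\mathcal I\ge1$, we may take
\[
c_j=2a\sqrt{\mathcal I},\qquad L_{i,j}=\lambda I(p^{(j)}_i),\qquad\lambda=a/\sqrt{\mathcal I}.
\]
Let $S_i=\lambda(\Lambda_i-b-\log P_i(U_i))$, which is nonnegative. By the chain rule for entropy,
\[
\E\Big[S_i+\sum_{j'>j}L_{i,j'}\,\Big|\,u_{i,\le j}\Big]=\lambda\big(\E[\Lambda_i|u_{i,\le j}]-j-\log\Pr(U_{i,\le j}=u_{i,\le j})\big).
\]
So the quantities \eqref{eq:W} are computable in constant time, and the bound on the running time follows. The case $j=0$ shows that
\[
\Delta+\sum_i\E S_i\le\Delta':=(2b+1)a\sqrt{\mathcal I}.
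\]

For (a), use $\bv=0$ and the vector tests $(\kappa_1\bV_i,\kappa_2\Lambda_i)$, where $\kappa_1^2\sum_i\Var\bV_i=\kappa_2^2\sum_i\Var\Lambda_i=\Delta'$. A component with zero total variance is constant and is omitted. All terms on the left of \eqref{eq:comp} are nonnegative, and the right side is at most $3\Delta'$. This gives the stated bound for $\bV$, together with
\[
\Omega\le3\Delta',\qquad\sum_i\E[\Lambda_i|u_i]\le\mathcal I+\Big(3\sum_i\Var\Lambda_i\Big)^{1/2}.
\]
The length is at most $\Omega+\sum_i(b+\log P_i(u_i))\le\Omega+\sum_i\E[\Lambda_i|u_i]$, which proves (a). For (b), take expectations in this last bound and use $\E\Omega\le\Delta'$.

\subsection{Proof of Lemma~\ref{lem:gauss}}\label{app:gauss}
We first bound the probability of a label. We have $|X_i|\le2\tau$. On the event $U_i=u$, the point $X_i$ lies in $[q_{u-1},q_{u+1}]$, an interval of length at most $2\delta$ and Gaussian measure $2^{1-b}$. The probability of rounding a point to $q_u$ is a triangular function on this interval, and its integral is half the length of the interval. Since $D\ge d^{-2}$, the logarithms of $\phi$ and of the $\mathcal N(m_i,D)$ density vary by $O(1/d)$ on the interval. Conditioning on $|\xi_i|\le\tau$ multiplies the density by at most $1+O(d^{-8})$. Consequently,
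\[
2^bP_i(U_i)\le e^{O(1/d)}\frac{\phi(\xi_i)}{\sqrt D\,\phi(X_i)} .
\]
For a suitable absolute constant $C$, we may therefore take
\[
\Lambda_i=\frac{B'}d+\frac{\log e}2(X_i^2-\xi_i^2)+\frac Cd,\qquad\bV_i=\Big(f_i\xi_i,\ \frac{\xi_i^2}{\sqrt d}\Big).
\]

A prefix of $U_i$ specifies an interval of labels. Its probability given $X_i$ is a piecewise linear function of $X_i$ with a bounded number of pieces. The required moments are thus Gaussian integrals of polynomials of degree at most five over a bounded number of intervals, and each takes constant time. Hence Proposition~\ref{prop:labels} applies, with time $O(bd\log d)=O(d\log^2d)$.

We next count bits. We have $X_i^2-\xi_i^2=m_i^2+2\sqrt D\,m_i\xi_i-\alpha\xi_i^2$ and $\E\xi_i^2=1-O(d^{-7})$. Therefore
\[
\mathcal I=B'+\frac{\log e}2(\|\bmm\|^2-\alpha d)+O(1),\qquad\sum_i\Var\Lambda_i=O(\|\bmm\|^2+\alpha^2d)=O(B').
\]
In step 1, an entry with $|a_i|>\tau$ needs a continuation bit, a position, and one of $O(d^{5.5})$ values. This costs $6.5\log d+O(1)$ bits, whereas $\frac{\log e}2a_i^2>8\log d$. So step 1 costs at most $\frac{\log e}2(\|\ba\|^2-\|\bmm\|^2)+O(1)$ bits, where the $O(1)$ term covers the end marker and bounded $d$. Since $\|\ba\|^2\le\alpha d$, this cost and $\mathcal I$ sum to at most $B'+O(1)$. Proposition~\ref{prop:labels}, applied with $\epsilon/2$ to absorb the factor $b$, gives both length bounds.

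Finally, $\sum_i\Var\bV_i=O(1)$. Proposition~\ref{prop:labels}(a) gives
\[
\Big|\sum_if_i\,\E[\xi_i|u_i]\Big|=O(1),\qquad\sum_i\E[\xi_i^2|u_i]\le d+O(\sqrt d).
\]
On the event $U_i=u_i$, we have $|\zeta_i-\xi_i|\le2\delta/\sqrt D\le2d^{-4}$ and $|\xi_i|\le\tau$. Replacing $\xi_i$ by $\zeta_i$ changes both sums by $O(1)$, which proves \eqref{eq:zeta}.

\end{document}
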